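# Lower Bounds for Lagrangian Decomposition of Grid Models with Finite-Precision Sum-Product Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Savchynskyy, Schmidt, Kappes and Schnörr solve the relaxed MAP labeling problem on a grid by splitting it into rows and columns, smoothing the dual, and applying Nesterov's scheme with adaptive parameters. We ask how much better any method can do with the same sum-product oracle. Consider an $n\times n$ grid with a dual optimum of Euclidean norm at most $R$, an oracle of inverse-polynomial absolute accuracy, a sufficiently large polynomial number of labels, and potentials of unrestricted size. For $n\le T\lesssim n^2/\log n$, we show that the best worst-case error after $T$ calls is $n^{3/2}R/T$ up to logarithmic factors. Nesterov's scheme with fixed parameters attains it. The lower bound covers randomized methods with arbitrary adaptive multipliers and smoothing parameters, and it also holds for estimating the optimal value. For $\log n\lesssim T\le n$, smoothing gains at most a logarithmic factor over sub-gradient ascent. A second construction gives a similar conclusion for $T\lesssim n/\log n$ with only $n^3$ labels.

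## 1. Introduction

**Problem** Let $\mathcal G=(\mathcal V,\mathcal E)$ be the $n\times n$ grid, with $n$ even, and let each node $v$ have a set $\mathcal X_v$ of at most $K$ labels. MAP labeling asks for a minimizer of
$$E(x)=\sum_{v\in\mathcal V}\theta_v(x_v)+\sum_{uv\in\mathcal E}\theta_{uv}(x_u,x_v).$$
We study its linear programming (LP) relaxation over the local polytope. Our measure of cost is the number of sum-product computations on the rows and columns needed to maximize the Lagrangian dual to precision $\epsilon$.

**Background and Motivation** Jojic et al. [3] applied Nesterov's smoothing technique [11] to this dual. Savchynskyy et al. [15] derived the Euclidean Lipschitz bound $2|\mathcal V|/\rho$ for smoothing parameter $\rho$. It gives an error of $O(n^2R\sqrt{\log K}/T)$ after $T$ oracle calls, where $R$ bounds the norm of a dual optimum. They observed large speed-ups when both the Lipschitz estimate and $\rho$ were adapted during the run. Further upper bounds are known for accelerated message passing [7] and for quadratic regularization [8, 9]. We know of no matching lower bound for the sum-product oracle.

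General results do not supply one. The black-box bounds of Nemirovski and Yudin [10] do not allow queries to every entropic smoothing of the objective. The $\Omega(1/\epsilon)$ bound of Ouyang and Xu [13] places the difficulty in a coupling matrix, whereas the coupling here is known and trivial.

Nor is the rate $1/\epsilon$ of smoothing always optimal. For matrix games over a simplex and a ball or second simplex, Karmarkar, O'Carroll and Sidford [4] need only $\tilde O(\epsilon^{-2/3})$ matrix-vector products. This matches the deterministic lower bound of Kornowski and Shamir [6]; see [17] for randomized methods. These are the closest complexity results, but they concern a different oracle, in which chain length plays no role.

In online learning, exponential weights over whole combinatorial objects can lose a factor depending on the size of the objects [2, 5]. That is a statement about one algorithm. We prove a loss of this kind for all algorithms using the oracle.

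**Contribution** We give two lower bounds for an oracle of absolute accuracy $\eta$. Put $b=\log(n/\eta)$ and assume $b\lesssim n$.

(i) With $\mathrm{poly}(n/\eta)$ labels and $b\le T\lesssim n^2/b$ calls, every randomized method has worst-case error
$$\Omega\Big(\frac Rb\min\Big\{\frac n{\sqrt T},\frac{n^{3/2}}T\Big\}\Big).$$
For inverse-polynomial $\eta\le1/n$ and polynomial $K$, this is tight up to logarithms. In that setting, for $n\le T\lesssim n^2/b$, the guarantee of [15] can be improved by a factor $\sqrt n$, through a smaller Lipschitz constant, and essentially no further.

(ii) With $n^3$ labels, independently of $\eta$, the error after $T\lesssim n/b$ calls is $\Omega(nR/\sqrt{bT})$.

The proof of (i) combines two mechanisms.

(a) We make the entropies of competing groups of labelings differ at random by order $n$. One call then reveals only a few groups, whatever the multipliers and the smoothing parameter are. This is the main new ingredient, and it also gives (ii).

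(b) In each row, one group points to the relevant labels of the next row, which are hidden among many others. This is a form of pointer chasing [12]. We analyse it by simulating the oracle without the undiscovered part of the instance, as is usual in lower bounds for randomized methods (e.g. [16]).

Our hard models have large finite potentials. The bounds do not cover exact oracles, marginals given to relative accuracy, or methods that read the potentials directly. All proofs are in Section 6.

## 2. Description of the Oracle Model

**Decomposition and Relaxation** A *chain* is a row or a column. For multipliers $\lambda=(\lambda_v(x_v))$, the energy of a chain $\mathcal C$ is
$$E_{\mathcal C}(\lambda,x)=\sum_{v\in\mathcal C}\Big(\frac{\theta_v(x_v)}2\pm\lambda_v(x_v)\Big)+\sum_{uv\in\mathcal C}\theta_{uv}(x_u,x_v),$$
with sign $+$ for rows and $-$ for columns. The dual objective
$$U(\lambda)=\sum_{\mathcal C}\min_xE_{\mathcal C}(\lambda,x)$$
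is at most $\min E$, and its maximum $U^*$ is the LP value. Let $\Theta(n,K,R)$ be the class of models with real potentials for which $U$ has a maximizer of norm at most $R$. All norms are Euclidean and all logarithms are natural.

**Problem Smoothing** For $\rho>0$, a chain labeling has *weight* $\exp(-E_{\mathcal C}(\lambda,x)/\rho)$. The weight of a set of labelings is the sum of their weights. Let $Z_{\mathcal C}$ be the total weight and $\mu_{\mathcal C}$ the vector of node and edge marginals. Thus $\mu_{\mathcal C}$ is a weighted mean of indicator vectors $\phi(x)$ with $\|\phi(x)\|\le\sqrt{2n}$.

The smoothed dual $\hat U_\rho=-\rho\sum_{\mathcal C}\log Z_{\mathcal C}$ satisfies
$$\hat U_\rho\le U\le\hat U_\rho+2\rho n^2\log K.\tag{1}$$
Its gradient is the difference between the node marginals of the rows and those of the columns.

**Oracles and Methods** A *query* consists of any $\lambda$ and any smoothing parameters, one per chain. An *$\eta$-oracle* returns a vector within distance $\eta$ of $(\log Z_{\mathcal C},\mu_{\mathcal C})_{\mathcal C}$. Its errors may depend on the model and on the queries so far.

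A *method* knows $n$, $R$, $\eta$ and the label sets. It makes $T$ adaptive queries, and it may use randomness and unlimited computation. It *achieves precision $\epsilon$* if, for every model in $\Theta(n,K,R)$ and every $\eta$-oracle, its output satisfies $U^*-U(\lambda)\le\epsilon$ with probability at least $2/3$. Let $\epsilon^*(T)$ be the infimum of the achievable precisions.

This definition includes the scheme of [15] with any line search and any smoothing schedule based on oracle answers. By (1), values of $U$ itself can be approximated arbitrarily well by taking $\rho$ small.

**Upper Bounds** The following estimates come from standard methods.

**Lemma 1** *The gradient of $\hat U_\rho$ is Lipschitz continuous with constant $n/\rho$. For $K\ge2$,*
$$\epsilon^*(T)\le R\min\Big\{\frac{2n}{\sqrt T},\ \frac{4n^{3/2}\sqrt{\log K}}T\Big\}+O(\eta R).$$
*The first term is attained by projected sub-gradient ascent. The second is attained by a variant of Nesterov's scheme with fixed Lipschitz constant and fixed $\rho$.*

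## 3. Lower Bounds

Throughout, $0<\eta\le1$, $b=\log(n/\eta)$, and $C$ is a sufficiently large absolute constant.

**Theorem 1** *Let $n\ge Cb$, $K\ge(n/\eta)^C$ and $b\le T\le n^2/(Cb)$. No method with $T$ calls achieves precision*
$$\epsilon_0=\frac R{Cb}\min\Big\{\frac n{\sqrt T},\ \frac{n^{3/2}}T\Big\}.$$
*Nor can such a method estimate $U^*$ within $\epsilon_0$, with probability $2/3$, for all models in $\Theta(n,K,R)$ and all $\eta$-oracles. Both statements remain true for the subclass of models whose LP relaxation is tight.*

Combining this with Lemma 1 gives the optimal rate.

**Corollary 1** *Fix $\alpha\ge1$, and let $\eta=n^{-\alpha}$ and $K=\lceil(n/\eta)^C\rceil$. For $n\le T\le n^2/(Cb)$,*
$$\Omega\Big(\frac{n^{3/2}R}{T\log n}\Big)\le\epsilon^*(T)\le O\Big(\frac{n^{3/2}R\sqrt{\log n}}T\Big),$$
*with constants depending only on $\alpha$.*

**Stopping Criterion** A duality gap is at least the dual error. Theorem 1 therefore also bounds the gap at the returned multipliers from below, however the primal feasible point is constructed. Its second statement shows that it does not help to ask only for the optimal value.

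**Fewer Labels** For shorter runs, the number of labels need not grow with the accuracy of the oracle.

**Theorem 2** *Let $K\ge n^3$ and $1\le T\le n/(Cb)$. No method with $T$ calls achieves precision $nR/(C\sqrt{bT})$.*

For instance, take $\eta=\exp(-n^\delta)$ with $0<\delta<1$. An error of order $R\sqrt n$ then persists for $\Omega(n^{1-\delta})$ calls.

**Comparison to Quadratic Smoothing** Suppose one instead adds $\frac\rho2\sum_v\|\mu_v\|^2$ to each chain problem and minimizes exactly over its marginal polytope (cf. [8, 9, 11]). The smoothing error is at most $\rho n^2$ and the Lipschitz constant is $2/\rho$. Nesterov's scheme then has error at most $\rho n^2+4R^2/(\rho T^2)$, which equals $4nR/T$ for the best $\rho$.

In the setting of Corollary 1, sum-product subproblems are thus worse than quadratic ones by a factor $\Omega(\sqrt n/\log n)$, for every outer method. This compares errors at equal numbers of calls and ignores the cost of a call.

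**Random Errors** The lower bounds do not require adversarial errors. Suppose each returned number carries independent $\mathcal N(0,\sigma^2)$ noise, with $0<\sigma\le1$. A method for this oracle can be run with an $\eta$-oracle by adding the noise itself. This changes the law of the run by at most $T\eta/\sigma$ in total variation. Our proofs give failure probability at least $0.45$, so both theorems hold for the noisy oracle with $\eta=\sigma/(100n^2)$.

## 4. Hard Models

Put
$$k=\lceil40b\rceil,\qquad\gamma=e^{-k}\le(\eta/n)^{40}.$$
Each label has a *name* in $\{0,\dots,N\}$. The only label with name $0$ is the *null* label. A *forbidden* pair of labels has potential $\Lambda$, a large number fixed later. All other potentials are zero unless stated otherwise.

**Branches** Consider $w\le n$ consecutive nodes whose non-null labels are pairs (name, bit). A *branch* is a triple
$$\beta=(j,s,y)\in\{1,\dots,N\}\times\{1,\dots,w\}\times\{0,1\}^w.$$
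Its set of labelings $\mathcal X(\beta)$ consists of those with name $j$ at all nodes, arbitrary bits at the first $s$ nodes, and bit $y_i$ at each node $i>s$. Let $\nu$ be the uniform distribution on branches. For real functions $z_1,\dots,z_w$ of the labels, define
$$W_z(\beta)=\log\sum_{x\in\mathcal X(\beta)}\exp\sum_{i=1}^wz_i(x_i).$$
No choice of $z$ can make this quantity concentrate.

**Lemma 2** *For every $z$ and every interval $I$ of length $k$, we have $\nu\{W_z\in I\}\le9k/w$.*

**Exposing Branches** Draw $p$ independent branches from $\nu$. To break ties, attach an independent uniform mark in $[0,1]$ to each branch, and include the mark in $\nu$.

In step $i=1,\dots,p$, an observer chooses a real score function on branches. The highest-ranked unexposed branch is then exposed, together with its index. The score function may depend on the earlier steps and on side information independent of the $p$ branches.

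Let $\Omega_0$ be the space of all marked branches. Let $\Omega_i$ consist of the elements of $\Omega_{i-1}$ that rank below the branch exposed in step $i$, under that step's score. Put $u_i=\nu(\Omega_i)$.

**Lemma 3** *For every observer the following hold.*

*(a) Given the side information and the first $i$ steps, the unexposed branches are independent with law $\nu(\cdot\mid\Omega_i)$.*

*(b) The vector $(u_1,\dots,u_p)$ is distributed as $p$ independent uniform points of $[0,1]$ in decreasing order.*

*(c) Let $p\le w/200$. With probability at least $1-3p\gamma$, whenever one score $W_z$ is used in $k$ consecutive steps, every branch still unexposed after them has score at least $k$ below that of the first branch exposed in them.*

**The Models for Theorem 1** The construction has integer parameters $p$ and $2\le M\le n$. Put
$$w=n/2,\qquad a=R/\sqrt{6p},\qquad B=\lceil\gamma^{-6}\rceil,\qquad N=100\,n^2(B+1)^2(p+1)^2.$$

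Divide the grid into $\lfloor n/M\rfloor$ *bands* of $M$ rows. Nodes in leftover rows have only the null label. Each row of a band has an *input half*, with labels $0,\dots,N$, and an *output half*, with the null label and all pairs (name, bit). The two halves change sides from row to row, so the output half of row $r$ lies above the input half of row $r+1$. On the vertical edges between these two halves, within a band, different names are forbidden.

A *record* consists of an input name and $p$ branches. Its labelings carry the input name throughout the input half, and a labeling of one of its branches on the output half. A *fresh* record has a uniform nonzero input name and $p$ branches drawn from $\nu$, all independent.

Each row of a band receives $B$ independent fresh *background* records and one *planted* record. A planted record has $p$ independent branches from $\nu$ and an independent uniform index that designates one of them as *live*. In the first row of a band, its input name is uniform and nonzero. In row $r+1$, its input name is the name of the live branch of row $r$.

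A horizontal pair of labels is forbidden unless it occurs on that edge in the null labeling or in a labeling of one of the row's records. In the first row of each band, the pairs of the planted record on the middle edge have potential $-a$.

This defines the *closed* model. The *open* model is obtained by omitting the planted record from the last row of every band.

**Lemma 4** *Suppose all independently drawn names are distinct and $\Lambda\ge2a$. Then both models belong to $\Theta(n,2N+1,R)$ and have tight LP relaxations. The open model has $U^*=0$. The closed model has $U^*=-g$, where $g=\lfloor n/M\rfloor a$.*

To tell the two models apart, a method must follow the live branches through some band. We will show that this takes order $p/k$ calls per row, and that the rows must be handled one after another.

## 5. Conclusion

For finite-precision marginals, sufficiently many labels and unrestricted potentials, Nesterov's scheme is optimal up to logarithms between $n$ and about $n^2/\log n$ calls. This includes its dependence on the size of the grid. In this range, the adaptive rules of [15] can exploit easy instances, but they cannot improve the worst-case order of Lemma 1 by more than logarithmic factors.

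We have not determined the optimal error for longer runs, for a constant number of labels, or for oracles that return logarithms of marginals.

## 6. Proofs

### 6.1. Proof of Lemma 1

The second derivative of $-\hat U_\rho$ in direction $h$ is
$$\frac1\rho\sum_{\mathcal C}\operatorname{Var}\Big(\sum_{v\in\mathcal C}h_v(x_v)\Big)\le\frac n\rho\sum_{\mathcal C}\sum_{v\in\mathcal C}\operatorname{Var}h_v(x_v)\le\frac n\rho\|h\|^2.$$
Here we used $\operatorname{Var}h_v\le(\max h_v-\min h_v)^2/4\le\|h_v\|^2/2$ and the fact that each node lies in two chains.

The gradient has norm at most $\sqrt2n$, and the oracle gives it with error at most $\sqrt2\eta$. Projected ascent with averaging on the ball of radius $R$ therefore maximizes $\hat U_\rho$ over this ball with error at most $\sqrt2nR/\sqrt T+O(\eta R)$. Taking $\rho$ small in (1) gives the first bound.

For the second bound we use [1, Theorem 2.2]. It implies that, for a concave function with $L$-Lipschitz gradient on a ball of radius $R$, Nesterov's scheme with $T$ gradients of error at most $\xi$ has error at most $2LR^2/T^2+O(\xi R)$. By (1), the error in $U$ is at most
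$$2\rho n^2\log K+\frac{2nR^2}{\rho T^2}+O(\eta R).$$
Minimizing over $\rho$ proves the claim. ∎

### 6.2. Proof of Lemma 2

Fix the name $j$. Raising $s$ from $i-1$ to $i$ increases $W_z$ by
$$\delta_i=\log\big(1+\exp(z_i(j,1-y_i)-z_i(j,y_i))\big).$$
These increments are nonnegative and independent, and each is at least $\log2$ with probability at least $1/2$.

Consider $8k$ consecutive increments. By Hoeffding's inequality, more than $2k$ of them are at least $\log2$, except with probability $e^{-k}$. Their sum then exceeds $k$. This holds for all such windows simultaneously, except with probability $we^{-k}\le1/w$ over $y$.

For such $y$, at most $8k$ values of $s$ give $W_z\in I$. Since $s$ is uniform and independent of $y$, the probability in question is at most $(8k+1)/w$. ∎

### 6.3. Proof of Lemma 3

We prove (a) by induction. Condition on the side information and the first $i-1$ steps. The next ranking is then fixed, and ties have probability zero. Given the index and value of the top branch, the others are independent and conditioned to rank below it. This is (a) for $i$.

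For each branch unexposed before step $i$, the $\nu(\cdot\mid\Omega_{i-1})$-mass ranking below it is uniform on $[0,1]$. Hence $u_i/u_{i-1}$ is the maximum of $p-i+1$ independent uniform variables, independently of the past. Decreasing uniform order statistics obey the same recursion, which proves (b).

For (c), put $\kappa=9k/w$. The probability that some $k$ of $p$ uniform points lie in an interval of length $\kappa$ is at most
$$p\binom{p-1}{k-1}\kappa^{k-1}\le p\Big(\frac{ep\kappa}{k-1}\Big)^{k-1}\le pe^{-(k-1)}\le3p\gamma.$$
Outside this event, $u_{i+1}-u_{i+k}>\kappa$ for all $i$.

Suppose steps $i+1,\dots,i+k$ all use $W_z$. On $\Omega_{i+1}\setminus\Omega_{i+k}$, the score lies between the scores of the first and last branches exposed in these steps. This set has mass greater than $\kappa$, so by Lemma 2 the two scores differ by more than $k$. Every unexposed branch ranks below the last one. ∎

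### 6.4. Proof of Lemma 4

In a row labeling without forbidden pairs, the name is constant on each half. As the names are distinct, the middle edge identifies either the null labeling or one branch of one record. The restrictions on bits act node by node. Hence the labelings without forbidden pairs are exactly the null labeling and the labelings of the records.

We define $\lambda^*$ in each band. For $r<M$, let $S_r$ be the set of names of the planted branches in row $r$.

- At output nodes of row $r$, labels with a name in $S_r$ get $a/w$.
- At input nodes of row $r+1$, labels in $S_r$ get $-a/w$.
- All other entries are zero.

Each pair of consecutive rows contributes $3pw(a/w)^2$ to the squared norm. There are fewer than $2w$ such pairs, so $\|\lambda^*\|^2\le6pa^2=R^2$.

On a constrained vertical edge, the two multipliers cancel if the names agree. Otherwise the edge and its endpoints cost at least $\Lambda-a/w\ge0$. So every column has minimum $0$.

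In a row, the null and background labelings cost $0$, and labelings with a forbidden pair cost at least $\Lambda-2a\ge0$. A planted labeling receives $-a$, from the middle edge if $r=1$ and from the input half otherwise. It also receives $+a$ from the output half if $r<M$. Thus every row has minimum $0$, except the last row of a closed band, whose minimum is $-a$.

So $U(\lambda^*)$ is $0$ in the open model and $-g$ in the closed model. The null labeling has energy $0$. In the closed model, following the live branches gives a labeling of energy $-g$. Weak duality shows that $\lambda^*$ is optimal and that both relaxations are tight. ∎

### 6.5. Proof of Theorem 1

The proof has four steps:

i) we choose $p$ and $M$ so that $g\ge3\epsilon_0$;

ii) we run the method against simulated answers that ignore all unexposed planted branches;

iii) we show that, with probability at least $0.9$, these answers are accurate for both models;

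iv) we conclude that the method fails on one of them.

Note that $n\ge Cb$ forces $n$ to be large.

**Choice of parameters** Put $T_1=T+1$ and
$$q=\min\Big\{\Big\lfloor\frac w{200k}\Big\rfloor,\Big\lceil\frac{4T_1}k\Big\rceil\Big\},\qquad p=kq,\qquad M=1+\max\Big\{k,\Big\lceil\frac{4T_1}q\Big\rceil\Big\}.$$
For large $C$ we have $q\ge1$. If $q=\lceil4T_1/k\rceil$, then $M=k+1$ and $p=O(T)$. Otherwise $q=\Theta(n/b)$ and $4T_1/q>k$, so $M=O(bT/n)$ and $p\le n$.

In both cases $M\le n$ for large $C$, and hence $g\ge nR/(2M\sqrt{6p})$. This is $\Omega(nR/(b\sqrt T))$ in the first case and $\Omega(n^{3/2}R/(bT))$ in the second. Thus $g\ge3\epsilon_0$ for large $C$. Also $2N+1\le\gamma^{-13}\le(n/\eta)^C\le K$.

If the method outputs multipliers $\lambda$, append one call at $\lambda$ with a common $\rho$ so small that
$$2\rho n^2\log K+\rho\eta\sqrt{2n}\le g/4.\tag{2}$$
We may therefore assume that it makes $T_1$ calls. On sequences of answers that no $\eta$-oracle could give, we define its behaviour arbitrarily.

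**The simulation** We use the random data of the closed model and take $\Lambda=\infty$ for now. If names collide, labelings are counted with multiplicity. The columns do not depend on the random data, and we answer for them exactly.

In each band, the planted record of the first row is initially *active*. At each call, expose $k$ more branches of each active record. The score is $W_z$, with $z=-\lambda/\rho$ on the output half of that row. Up to a common factor, the weights of the record's branches are the numbers $\exp W_z$.

If the live branch is among the $k$ exposed ones, expose all remaining branches of the record as well. From the next call on, the planted record of the next row, if there is one, is active instead. Planted records that have not yet been active are *dormant*.

At each call, the background of each row is replaced by a *summary* with three parts:

1. a heaviest background labeling, whose weight we denote by $\omega$;
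2. the integer $m=\lfloor\gamma^{-1}\log(Z_{\rm bg}/\omega)\rfloor$, where $Z_{\rm bg}$ is the total background weight;
3. a list of $\lceil\gamma^{-2}\rceil$ labelings whose mean indicator vector is within $\gamma\sqrt{2n}$ of the background marginals.

Such a list exists by Maurey's argument [14]: independent samples give expected squared error at most $2n\gamma^2$. We select it by a fixed rule. The summary and the query determine the number $\omega e^{\gamma m}\in[e^{-\gamma}Z_{\rm bg},Z_{\rm bg}]$.

Spread this weight evenly over the list. Add the null labeling and the labelings of all exposed planted branches, with their true weights. The simulated answer for the row consists of the logarithm of the total mass of this measure and its normalized marginals.

For any one planted record, this is an exposure process as in Lemma 3. The side information consists of the method's coins and all independently drawn data other than that record's branches. The next record's input name does depend on these branches, but it is used only after they have all been exposed. To complete the processes, we repeat the last query indefinitely.

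**The last planted records stay dormant** Until the live branch of a record is exposed, the run coincides with a run in which that record has no live branch. The order of exposure in that run is independent of the live index. So the number of calls for which the record is active is uniform on $\{1,\dots,q\}$, independently of the corresponding numbers for earlier rows of its band.

We have $T_1\le(M-1)q/4$. By Hoeffding's inequality, the first $M-1$ records of a band together take at most $T_1$ calls with probability at most $e^{-(M-1)/8}\le n^{-5}$. Except with probability $n^{-4}$, the last planted record of every band is therefore dormant during all $T_1$ calls.

**Unexposed branches of active records are light** Apply Lemma 3(c) to all planted records. Except with probability $3np\gamma$, at every call and in every active record, the unexposed branches weigh at most $p\gamma$ times as much as the exposed ones.

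**Dormant records are light** For a query and a row, choose a threshold $\tau$ such that the weight $Y$ of a fresh record satisfies
$$\Pr(Y>\tau)\le\gamma^2\le\Pr(Y\ge\tau).$$

We first show that many background records reach this threshold. Fix the method's coins and all planted data. Each query is then a function of the earlier summaries. Since $0\le m\le\gamma^{-1}\log(Bp2^w)$ and $\log N=O(k)$, a summary takes at most $\exp O(\gamma^{-2}nk)$ values. There are at most $nT_1\le n^3$ summaries. Hence all queries belong to a set of size $\exp O(\gamma^{-2}n^4k)$ that does not depend on the background.

For a fixed query and row, Chernoff's bound shows that at least $\gamma^2B/2\ge1/\gamma$ background records have weight at least $\tau$, except with probability $\exp(-\gamma^{-4}/8)$. Since $\gamma^{-2}=e^{2k}$ is much larger than $n^4k$, we can take a union bound. With probability at least $0.99$,
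$$Z_{\rm bg}\ge\tau/\gamma\quad\text{in every row of every band, at every call.}\tag{3}$$

Now fix a call $t$ and the planted record in row $r+1$ of some band. Condition on the coins, on all independently drawn data except the planted branches of rows $r$ and $r+1$, and on the exposures in row $r$ before call $t$. This determines whether the record is dormant at call $t$. If it is, it also determines the query.

In that case the live branch of row $r$ is unexposed. By Lemma 3(a), it has law $\nu(\cdot\mid\Omega_i)$, where $i\ge0$ is the number of exposures so far in row $r$. The branches of row $r+1$ are still independent with law $\nu$. So the law of the dormant record has density at most $1/u_i$ with respect to that of a fresh record. If $u_i\ge\gamma$, its weight exceeds $\tau$ with conditional probability at most $\gamma$.

By Lemma 3(b), $\Pr(u_p<\gamma)\le p\gamma$ for each planted record. So, except with probability $np\gamma+nT_1\gamma$, every dormant record has weight at most $\tau$ at every call. By (3), this is at most $\gamma Z_{\rm bg}$.

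**Accuracy of the answers** Two independently drawn names coincide with probability at most $0.01$. Suppose that they are all distinct and that none of the exceptional events above occurs. This has probability at least $0.95$.

The simulation then never uses a record in which the two models differ. In either model, each row omits at most $p\gamma$ times the weight that it retains. Rounding the background weight loses a further factor of at most $e^\gamma$. Before the list is substituted, we thus have a measure that is dominated by the true one and has at least a fraction
$$\frac{e^{-\gamma}}{1+p\gamma}\ge e^{-(p+1)\gamma}$$
of its mass. The error in $\log Z_{\mathcal C}$ and the total variation distance between the normalized measures are both at most $(p+1)\gamma$.

After the list is substituted, the error in $\mu_{\mathcal C}$ is at most $(2p+3)\gamma\sqrt{2n}$. The total error over all rows is $O(n^{5/2}\gamma)\le\eta/2$.

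It remains to make $\Lambda$ finite. The simulated run does not depend on $\Lambda$. For each outcome, the exact answers to its queries converge, as $\Lambda\to\infty$, to those with hard constraints, because the null labeling keeps every $Z_{\mathcal C}$ positive. So we can fix a finite $\Lambda\ge2a$, depending on the method, for which they differ by at most $\eta/2$ in both models with probability at least $0.99$.

Altogether, with probability at least $0.9$, Lemma 4 applies and all $T_1$ simulated answers are $\eta$-accurate for both models.

**Failure of the method** By averaging, fix random data with distinct names for which this event has probability at least $0.9$ over the method's coins. For each of the two models, define an $\eta$-oracle that gives the simulated answers as long as they are $\eta$-accurate, and exact answers afterwards. On the event above, the method has the same run on both models.

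The optimal values differ by $g\ge3\epsilon_0$, so no number is within $\epsilon_0$ of both. An estimator therefore fails on one of the models with probability at least $0.45$.

If the output is $\lambda$, then by (1) and (2) the last answer determines $U(\lambda)$ within $g/4$ in both models. Hence, with probability at least $0.9$,
$$U_{\rm open}(\lambda)\le U_{\rm closed}(\lambda)+g/2\le-g/2<U^*_{\rm open}-\epsilon_0.\qquad∎$$

### 6.6. Proof of Theorem 2

**The model** Put
$$w=n,\qquad p=4(kT+1),\qquad N=100np^2,\qquad a=R/\sqrt{2p}.$$
For large $C$ we have $p\le n/200$, and so $2N+1\le n^3$.

Every node has the null label and all pairs (name, bit). Each row receives $p$ independent branches, each spanning the whole row. A horizontal pair is forbidden unless it occurs on that edge in the null labeling or in a labeling of one of these branches.

Group the rows into $n/2$ consecutive pairs. On vertical edges within a pair, different names are forbidden. In each upper row, the allowed non-null pairs on the first edge have potential $-a$.

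With probability at least $0.99$, the $2p$ names within every pair of rows are distinct. Assume this, and let $\Lambda\ge2a$. On labels that carry the name of an upper branch, set $\lambda^*=a/n$ in the upper row and $\lambda^*=-a/n$ in the lower row. All other entries are zero.

As in Lemma 4, every chain then has minimum $0$, and the null labeling has energy $0$. So $U^*=U(\lambda^*)=0$. Moreover, $\|\lambda^*\|^2=2pa^2=R^2$.

**The oracle** At each call, expose $k$ branches in every row using $z=-\lambda/\rho$. Answer with the null labeling and the exposed branches only, and treat the columns as in Section 6.5. By Lemma 3(c), except with probability $3np\gamma$, the omitted weight is always at most $p\gamma$ times the retained weight. As in Section 6.5, for a sufficiently large finite $\Lambda$, the names are distinct and all answers are $\eta$-accurate with probability at least $0.95$.

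**The output** Let $\lambda$ be the output of the simulated run, and consider one pair of rows. Write $\lambda^1(x)$ and $\lambda^2(x)$ for the sums of the multipliers along a labeling $x$ of the upper and lower row. For every branch $\beta$, whether or not it occurs in the model, put
$$c_1(\beta)=-a+\min_{x\in\mathcal X(\beta)}\lambda^1(x),\qquad c_2(\beta)=\min_{x\in\mathcal X(\beta)}\lambda^2(x).$$

In row $i\in\{1,2\}$, perform one more exposure with score $-c_i$. This is step $kT+1=p/4$. By Lemma 3(b) and Hoeffding's inequality, $u_{p/4}>1/2$ in all rows of the grid, except with probability $ne^{-p/8}\le0.01$.

The sets $\Omega_{p/4}$ of the two rows then have a common element $\beta$. In row $i$, it ranks below a branch that does occur in that row. So $c_i(\beta)$ is at least the minimum energy of row $i$.

Let $x^1,x^2\in\mathcal X(\beta)$ attain the minima in $c_1(\beta)$ and $c_2(\beta)$. They have the same name, so all their vertical pairs are allowed. The column minima split over pairs of rows, and this pair contributes at most $-\lambda^1(x^1)-\lambda^2(x^2)$ to them. Its total contribution to $U(\lambda)$ is therefore at most
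$$c_1(\beta)+c_2(\beta)-\lambda^1(x^1)-\lambda^2(x^2)=-a.$$

Summing over all pairs gives, with probability at least $0.9$,
$$U^*-U(\lambda)\ge\frac{na}2=\Omega\Big(\frac{nR}{\sqrt{bT}}\Big).$$
Fixing the random data and defining the oracle as in Section 6.5 completes the proof. ∎
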